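# MATROID PARITY BY GREEDY PASSES: ADDITIVE ERROR εn WITH O_ε(n) INDEPENDENCE TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose the elements of an arbitrary matroid are grouped into n pairs, and let ν be the largest number of pairs whose union is independent. Computing ν takes exponentially many independence tests, and the best published approximation scheme uses $n^{O(1/\varepsilon)}$ of them.

We give a randomized algorithm that finds at least ν − εn such pairs by running the matroid greedy algorithm $(1/\varepsilon)^{O(1/\varepsilon)}$ times. This number does not depend on n. For fixed ε, the algorithm therefore needs only linearly many independence tests, or a constant number of rounds of rank queries. A factor 1 − ε is obtained with $n\,(n/(\varepsilon\nu))^{O(1/\varepsilon)}$ tests, which is linear in n when ε is fixed and ν = Ω(n). A lower bound shows that $(n/\nu)^{\Omega(1/\varepsilon)}$ greedy runs are necessary for that factor. Only the unweighted problem is treated.

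## 1. PROBLEM DEFINITION

Let M be a matroid on a set E of 2n elements, partitioned into n *pairs*. The two elements of a pair are *mates*, and a union of pairs is a *parity set*. The *matroid parity problem* asks for an independent parity set with as many pairs as possible. We denote that number by ν.

Lawler [1] posed the problem as a common extension of matching and matroid intersection, and proposed a polynomial algorithm based on independence tests. Lovász [2] and Jensen and Korte [3] showed that no such algorithm exists, although Lovász solved the problem for linearly represented matroids.

For general matroids, Lee, Sviridenko and Vondrák [4] gave an approximation scheme with running time $n^{2^{O(1/\varepsilon)}}$. Hajiaghayi and Mittal [5] recently obtained the ratio t/(t+1) with $(n+2)^{2t}$ tests, deterministically and with weights. Nearly linear schemes are known for matching [6] and for matroid intersection [7]. For graphic matroids on v vertices, Terao [8] obtains the factor 1 − ε in time $\tilde O((n+v^2)/\varepsilon)$.

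A *greedy pass* scans E in a given order, keeps each element that preserves independence, and returns the resulting base. It costs 2n independence tests, or one round of 2n rank queries on the prefixes of the order.

**Theorem 1.1**

Let K, L ≥ 2 be integers. There is a randomized algorithm that consults M only through $(KL)^{O(L)}$ greedy passes, performs $n(KL)^{O(L)}$ other operations, and returns an independent parity set. With probability at least 2/3, this set has at least

$$(1-2/L)\,\nu-2n/K$$

pairs.

**Corollary 1.2**

Let 0 < ε ≤ 1/2. Each of the following is achieved with probability at least 2/3.

(a) At least ν − εn pairs are found with $(1/\varepsilon)^{O(1/\varepsilon)}$ greedy passes.

(b) If ν ≥ 1, at least (1 − ε)ν pairs are found with $n\,(n/(\varepsilon\nu))^{O(1/\varepsilon)}$ independence tests. The value of ν need not be known.

Thus, for fixed ε and ν = Ω(n), the number of tests falls from $n^{O(1/\varepsilon)}$ to O(n), which is optimal. When $\nu=n^{1-o(1)}$, the ratio 1 − o(1) is reached with $n^{1+o(1)}$ tests. We do not improve on [5] when ν is bounded, and we offer no min-max theorem.

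The existence of short augmentations is known [4], [5], [9]. The expense lies in searching for them. Our algorithm instead changes many pairs at once, in such a way that any augmentation it happens to touch becomes shorter.

Several ingredients are borrowed. Counting the pairs split by a base is the formulation used in [10]. Advancing many augmenting paths together by random choices is in the spirit of McGregor [6]. Lemma 4.1 is a form of the closure theorems of [11], [12], which were applied to matroid parity in [5]; we include a proof. The sum of squares in Section 7 is suggested by Fujishige's minimum-norm base [13].

We write ⊕ for symmetric difference, and E(Z) for the set of elements in a set Z of pairs. If B and B ⊕ {x, y} are bases and x ≠ y, then y is a *partner* of x with respect to B. We shall often use the exchange property in the following form.

(1.1) If B and B′ are bases and x ∈ B ⊕ B′, then x has a partner in B ⊕ B′ with respect to B.

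## 2. PROB­LEM REDUCTIONS

A pair is *odd* in a base B if B contains exactly one of its elements, and *even* otherwise. Let H(B) be the set of odd pairs. If M has rank r, the pairs contained in B form an independent parity set with (r − |H(B)|)/2 pairs. Hence ν = (r − h*)/2, where h* is the minimum of |H(B)|.

All changes of base will be made by one operation. For disjoint X, V ⊆ E, consider the bases B ⊕ S with S ⊆ X ∪ V. Let FLIP(B, X, V) be one for which |S ∩ X| is maximum and, subject to this, |S ∩ V| is minimum.

**Lemma 2.1**

The base B ⊕ S = FLIP(B, X, V) can be computed by one greedy pass, and it has the following properties.

(a) It can be reached from B through a sequence of bases, by disjoint exchanges {x, y} with x ∈ X. In particular, |S ∩ V| ≤ |S ∩ X|.

(b) With respect to B ⊕ S, no element of X − S has a partner in V ∪ (X − S).

*Proof:*

Scan the elements in the order

$$B-(X\cup V),\quad X-B,\quad V\cap B,\quad V-B,\quad X\cap B,\quad\text{the rest}.$$

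The whole first group is kept, and nothing is kept from the last. On the four middle groups, the pass maximizes weight for the weights 2n+1, 1, −1, −(2n+1) respectively. Up to a constant, the weight of B ⊕ S is (2n+1)|S ∩ X| − |S ∩ V|, as required.

For (a), move from B toward B ⊕ S by applying (1.1) to elements of S ∩ X until all of them have been changed. By the minimality of |S ∩ V|, we have then reached B ⊕ S. For (b), such an exchange would increase |S ∩ X|. ∎

Next we waive the parity condition on a set D of pairs. This set will be chosen in Section 6 and is fixed until then. A pair is *exposed* in B if it is odd and not in D. Let a(B) be the number of exposed pairs. A *selection* is a set of elements taken from exposed pairs, at most one from each.

A call FLIP(B, X, V) is *proper* if X is a selection and V contains no mate of an element of X. In a proper call, the |S ∩ X| pairs meeting S ∩ X cease to be exposed. Each newly exposed pair contains an element of (S ∩ V) − E(D). So Lemma 2.1(a) gives

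$$a(B\oplus S)\le a(B)-|S\cap E(D)|.\tag{2.1}$$

Every call made by the algorithm will be proper.

One kind of proper call deserves a name. Let C be another base. A pair that is exposed in B and even in C has exactly one element in B ⊕ C. If X is a set of such elements, put

$$\mathrm{WALK}(B,X,C)=\mathrm{FLIP}\bigl(B,\,X,\,(B\oplus C)-X\bigr).$$

Since C itself is a candidate, this call changes every element of X. It therefore decreases |B ⊕ C| by at least |X|.

## 3. AUGMENTING SETS

A set T is *augmenting* for B if B ⊕ T is a base and T is the union of

- a selection, whose elements are the *ends* of T;
- a set of even pairs outside D, called the *interior* of T;
- a subset of E(D).

The empty set is allowed. Let e(T) be the number of ends, so that a(B ⊕ T) = a(B) − e(T). If T has interior Y and λ ≥ 0, define

$$\mathrm{val}_\lambda(T)=\lambda\,e(T)-|Y|.$$

Let $m_\lambda(B)$ be the maximum of this value over all augmenting sets. Let $m_\lambda(B;U,Z)$ be the maximum when the ends must lie in the selection U and the interior in the set of pairs Z. Both are nonnegative, and $m_0(B)=0$.

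**Lemma 3.1**

Every base B has an augmenting set with at least a(B) − h* ends and at most 2ν interior pairs.

*Proof:*

Choose a base B* minimizing a(B*) and, subject to this, the size of T = B ⊕ B*. Suppose x ∈ T lies in a pair exposed in B*. By (1.1), we can exchange x so as to move B* closer to B. This does not increase a(B*), a contradiction.

So each pair outside D that meets T is even in B*. It is exposed in B if it has one element in T, and even in B if it has two. Thus T is augmenting, and e(T) = a(B) − a(B*) ≥ a(B) − h*. Each interior pair is contained in B or in B*, and a base contains at most ν pairs. ∎

**Lemma 3.2**

Let B and B ⊕ T be bases, and let T be the disjoint union of Q, F and E(Y), where Y is a set of pairs. Then there is a base B ⊕ T′ such that T′ consists of some pairs of Y and all but at most |Q| elements of F.

*Proof:*

Use induction on |T|. If Q is empty, take T′ = T. Otherwise choose x ∈ Q. By (1.1), there is y ∈ T − x such that B ⊕ (T − x − y) is a base. Delete x and y.

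If y ∈ Q, then Q shrinks and F is unchanged. If y ∈ F, both shrink by one. If y lies in a pair of Y, remove that pair from Y and put the mate of y into Q; then |Q| and F are unchanged. In each case induction applies. ∎

In particular, suppose that T attains $m_\lambda(B;U,Z)$ and has interior Y. For W ⊆ Z, take Q = E(Y ∩ W), and let F consist of the ends and T ∩ E(D). This gives

$$m_\lambda(B;U,Z-W)\ \ge\ m_\lambda(B;U,Z)-2\lambda\,|Y\cap W|.\tag{3.1}$$

The next two lemmas carry an unknown augmenting set across a change of base. The first applies when the change may enter its interior.

**Lemma 3.3**

Let Z be a set of pairs outside D, let V = E(Z ∪ D), and let X be a selection for B disjoint from V. Put B′ = FLIP(B, X, V) and g = a(B) − a(B′).

If T ⊆ X ∪ V is augmenting for B, then B′ has an augmenting set T′ ⊆ V such that e(T′) ≥ e(T) − 4g and the interior of T′ is contained in that of T.

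*Proof:*

Write B′ = B ⊕ S and s = |S ∩ X|. Call a pair of Z *entered* if it is even in B and has exactly one element in S. Call any other pair of Z that meets S *spoiled*. Let w be the number of entered pairs.

Only the entered pairs become exposed, so s − w ≤ g. Since |S ∩ V| ≤ s, at most s − w ≤ g pairs are spoiled.

Now B′ ⊕ (T ⊕ S) is a base. Divide T ⊕ S into three parts.

- Y consists of the interior pairs of T that do not meet S.
- F consists of the elements of T ⊕ S in E(D), the ends of T whose pairs do not meet S, and the unique element of T ⊕ S in each entered pair.
- Q is the remainder. It consists of (S ∩ X) − T and elements of spoiled pairs.

Outside E(D), the set F is a selection for B′ with at least e(T) − |S ∩ X ∩ T| − g + w elements. Also |Q| ≤ |(S ∩ X) − T| + 2g. Lemma 3.2 gives an augmenting set T′ for B′ with interior in Y and

$$e(T')\ge e(T)-s+w-3g\ge e(T)-4g.$$

By construction, T′ ⊆ (X − S) ∪ V. An element of T′ in X − S would have a partner in T′ by (1.1), contrary to Lemma 2.1(b). Hence T′ ⊆ V. ∎

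**Lemma 3.4**

Let X and V be disjoint, and suppose that no element of X has a partner in X ∪ V with respect to B. Let B′ = FLIP(B, X, V′), where V′ is any set disjoint from X. Then B′ and B agree on V. Moreover, if T ⊆ V and B ⊕ T is a base, then so is B′ ⊕ T.

*Proof:*

By Lemma 2.1(a), it suffices to treat one exchange B′ = B ⊕ {x, y} with x ∈ X, and to show that the hypothesis passes to B′ and X − x. By hypothesis y ∉ X ∪ V, so B′ and B agree on V.

Suppose x′ ∈ X − x has a partner z ∈ (X − x) ∪ V with respect to B′. Apply (1.1) to the base B ⊕ {x, y, x′, z} and the element y, moving toward B. The result differs from B in two of x, x′, z. This contradicts the hypothesis.

Now apply (1.1) to the base B ⊕ T and the element x, moving toward B′. We obtain a partner z ∈ T + y. If z ∈ T, then B ⊕ (T − z + x) is a base, so x has a partner in T with respect to B. This is again a contradiction. Thus z = y, and B′ ⊕ T is a base. ∎

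## 4. CONCAVITY

Call a set function f with values in ℝ ∪ {−∞} *narrow* if, whenever f plus a linear function has exactly two maximizers of finite value, they differ in at most two elements.

Consider the polyhedron generated by the points $(\chi_S,f(S))$ of finite height and the downward vertical ray. Narrowness says that its bounded edges join sets differing in at most two elements. The cone at a vertex is generated by the edges at that vertex. Hence, if f(S) and f(S′) are finite, there are neighbors $S_i$ of S and numbers $\alpha_i>0$ with

$$\chi_{S'}-\chi_S=\sum_i\alpha_i(\chi_{S_i}-\chi_S),\qquad f(S')-f(S)\le\sum_i\alpha_i\bigl(f(S_i)-f(S)\bigr).\tag{4.1}$$

Each coordinate of $\chi_S$ can change in only one direction. It follows that $S\oplus S_i\subseteq S\oplus S'$, and that for each x ∈ S ⊕ S′ the $\alpha_i$ with $x\in S\oplus S_i$ sum to one.

**Lemma 4.1**

Narrowness is preserved by fixing a coordinate. It is also preserved by passing from f to

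$$h(S)=\max_{\beta\in\{0,1\}^2}\bigl(f(S,\beta)+\varphi(\beta)\bigr),$$

where β represents two coordinates and φ is any function into ℝ ∪ {−∞}.

*Proof:*

The first assertion follows by putting a sufficiently large weight on the coordinate.

For the second, absorb the linear function into f, and suppose that h has exactly two maximizers $S_1,S_2$, attained at $\beta_1,\beta_2$. Write $f_\beta=f(\cdot,\beta)$. The maximizers of $f_{\beta_i}$ lie among $S_1,S_2$. If both sets maximize one of these functions, the first assertion finishes the proof. So assume that $S_i$ is the unique maximizer of $f_{\beta_i}$. Then $\beta_1\ne\beta_2$.

We claim that if β differs from $\beta_i$ in one coordinate and S maximizes $f_\beta$ with finite value, then $|S\oplus S_i|\le1$. Restrict f to these two values of β, and weight the differing coordinate so that the two maxima are equal. Apply (4.1) from (S, β) toward $(S_i,\beta_i)$. All the neighbors used must be maximizers, and one of them changes the differing coordinate. That neighbor is $(S_i,\beta_i)$, which proves the claim.

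If $\beta_1,\beta_2$ differ in one coordinate, the claim suffices. If they differ in both and some intermediate $f_\beta$ has a finite value, two applications give $|S_1\oplus S_2|\le2$. In the remaining case, a suitable weight makes $(S_1,\beta_1)$ and $(S_2,\beta_2)$ the only maximizers of f. They differ in at least three coordinates, which is impossible. ∎

**Theorem 4.2**

Let U be a selection for B, let Z be a set of even pairs outside D, and let λ be a positive multiple of 1/2.

(a) Some augmenting set T attaining $m_\lambda(B;U,Z)$ satisfies $\mathrm{val}_{\lambda-1/2}(T)\ge0$.

(b) If U′ contains each element of U independently with probability 1/2, then $\mathbb E\,m_\lambda(B;U',Z)\ge m_\lambda(B;U,Z)/4$.

*Proof:*

For S ⊆ U, let −f(S) be the least number of interior pairs of an augmenting set with end set S and interior in Z. Put f(S) = −∞ if there is none. The finite values of f are integers, and f(∅) = 0.

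The function f is narrow. Indeed, start with the function of T that equals 0 when B ⊕ T is a base and −∞ otherwise. This is narrow, because edges of a matroid base polytope are single exchanges. Fix to zero the coordinates outside U ∪ E(Z ∪ D). Eliminate each pair of D using φ = 0. Eliminate each pair of Z using φ(0,0) = 0, φ(1,1) = −1, and φ = −∞ otherwise. The result is f, so Lemma 4.1 applies.

Put g(S) = f(S) + λ|S|.

(a) Let S be a smallest maximizer of g, and apply (4.1) with S′ = ∅. Each $S_i$ is obtained by deleting $k_i\in\{1,2\}$ elements from S, and $f(S_i)-f(S)<k_i\lambda$. The left side is an integer and λ is a multiple of 1/2. For either value of $k_i$, therefore,

$$f(S_i)-f(S)\le k_i(\lambda-1/2).$$

Since $\sum_i\alpha_ik_i=|S|$, inequality (4.1) gives −f(S) ≤ (λ − 1/2)|S|. This is the assertion.

(b) For A ⊆ U, let $G(A)=\max_{S\subseteq A}g(S)=m_\lambda(B;A,Z)$. Choose a maximizer S, and again apply (4.1) with S′ = ∅. The loss G(A) − G(A − x) is zero for x ∉ S. For $x\in S-S_i$, it is at most the nonnegative number $g(S)-g(S_i)$. Hence

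$$\sum_{x\in A}\bigl(G(A)-G(A-x)\bigr)\le2\sum_i\alpha_i\bigl(g(S)-g(S_i)\bigr)\le2G(A).$$

Let ψ(θ) be the expectation of G(A) when each element of U is retained with probability θ. The expectation of the left side is θψ′(θ). Thus θψ′(θ) ≤ 2ψ(θ), so ψ(θ)/θ² is nonincreasing. It follows that ψ(1/2) ≥ ψ(1)/4. ∎

## 5. SEARCH PROCEDURE

Set

$$\Gamma=(KL)^{8L},\qquad \gamma=n/\Gamma,\qquad R=8(KL)^2.$$

We do not require γ ≥ 1. Since KL ≥ 4, we have ln(KL) ≤ KL/2 and $32LR\le(KL)^{6.5}$. Consequently

$$e^{R/(2K)}\ge\Gamma,\qquad \Gamma\ge2KL\,(32LR)^L.\tag{5.1}$$

In this section we assume that a number a and bases $C_1,\dots,C_N$, called *guides*, are given such that

(5.2) $a(C_j)\le a$ for all j, and each pair outside D is odd in at least N/K guides.

A base B is *improving* if a(B) ≤ a − γ. The procedures below start from a base with a(B) ≤ a. They halt and report success as soon as an improving base occurs.

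The first procedure makes many pairs of a prescribed set odd. Its input is a base B, a selection U, and a set Z of at least 4Kγ even pairs outside D.

**Procedure ADVANCE(B, U, Z)**

1. Put V = E(Z ∪ D). Choose a guide C with |H(C) ∩ Z| ≥ |Z|/K; one exists by (5.2).
2. Put B′ = FLIP(B, U, V).
3. While |H(B′) ∩ Z| < |Z|/(2K), do the following.
   - Let X consist of the elements of B′ ⊕ C in those pairs outside Z that are exposed in B′ and even in C.
   - Replace B′ by FLIP(B′, X, V), and let X′ be the unchanged part of X.
   - Replace B′ by WALK(B′, X′, C).
4. Return B′ and W = H(B′) ∩ Z.

**Lemma 5.1**

ADVANCE makes O(Γ) greedy passes. Unless it reports success, it returns B′ and W with |W| ≥ |Z|/(2K), and the following holds. If T is augmenting for B, with ends in U and interior Y ⊆ Z, then for every λ ≥ 0,

$$m_\lambda(B')\ \ge\ \mathrm{val}_\lambda(T)+|Y\cap W|-4\lambda\gamma.$$

*Proof:*

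By Lemma 2.1(b), the hypothesis of Lemma 3.4 holds for X′ and V at each call to WALK. In particular, these calls do not change V.

At the start of an iteration, more than a − γ pairs are exposed. Fewer than |Z|/(2K) of them lie in Z. At most a − |Z|/K of the others are odd in C. Therefore

$$|X|>|Z|/(2K)-\gamma\ge\gamma.$$

Consider |B′ ⊕ C| plus the number of exposed pairs outside Z. This sum lies between 0 and 3n. The call to FLIP does not increase the first term, because X ⊆ B′ ⊕ C and Lemma 2.1(a) applies. It decreases the second term by |X − X′|. The call to WALK decreases the first term by at least |X′|. It does not increase the second, by (2.1) and because V is unchanged. So there are at most 3n/γ = 3Γ complete iterations.

Carry T along by Lemma 3.3 at each call to FLIP, and by Lemma 3.4 at each call to WALK. After line 2 it lies in V. The number of exposed pairs falls by less than γ in all, so at most 4γ ends are lost. The final interior is contained in Y and consists of pairs even in B′. It is therefore contained in Y − W. ∎

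The second procedure covers nearly all the even pairs outside D by such sets W, and then chooses one of the resulting bases.

**Procedure SHORTEN(B)**

1. Form U by choosing one element of each exposed pair, uniformly and independently.
2. Compute FLIP(B, U, E(D)), to see whether it is improving.
3. Let $Z_1$ be the set of even pairs of B outside D. For i = 1, 2, …, as long as $|Z_i|\ge4K\gamma$, compute $(B_i,W_i)=\mathrm{ADVANCE}(B,U,Z_i)$ and put $Z_{i+1}=Z_i-W_i$.
4. Return one of the $B_i$ uniformly at random, or B if there are none.

Every call in line 3 starts from the same B. Each call shrinks $Z_i$ by a factor of at most 1 − 1/(2K), so by (5.1) there are at most R calls.

**Theorem 5.2**

Let λ ≤ L/2 be a positive multiple of 1/2, and suppose that $m=m_\lambda(B)\ge64L^2R\gamma$. With probability at least 1/(7R), SHORTEN(B) either reports success or returns a base B′ with

$$m_{\lambda-1/2}(B')\ge\frac{m}{32LR}.$$

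*Proof:*

Take an augmenting set attaining m. Each of its ends belongs to U independently with probability 1/2. By Theorem 4.2(b), the expectation of $m_\lambda(B;U,Z_1)$ is at least m/4. This variable never exceeds m, so it is at least m/8 with probability at least 1/7. Fix such a U, and suppose that no success is reported.

Line 2 shows that $m_\lambda(B;U,\varnothing)<\lambda\gamma$. The last set $Z_k$ has fewer than 4Kγ pairs. By (3.1),

$$m_\lambda(B;U,Z_k)\le\lambda\gamma+8\lambda K\gamma\le m/16.$$

For i < k, let $T_i$ attain $m_\lambda(B;U,Z_i)$ as in Theorem 4.2(a), and let $Y_i$ be its interior. Summing (3.1) over i gives

$$2\lambda\sum_{i<k}|Y_i\cap W_i|\ \ge\ m/8-m/16.$$

Hence $|Y_i\cap W_i|\ge m/(16LR)$ for some i. For this i, Lemma 5.1 and $\mathrm{val}_{\lambda-1/2}(T_i)\ge0$ give

$$m_{\lambda-1/2}(B_i)\ge\frac m{16LR}-2L\gamma\ge\frac m{32LR}.$$

Line 4 chooses this base with probability at least 1/R. ∎

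A *trial* from B consists of L successive applications of SHORTEN, each to the output of the preceding one. By (2.1), all its bases have at most a exposed pairs.

**Corollary 5.3**

If $m_{L/2}(B)\ge n/K$, a trial from B reports success with probability at least $(7R)^{-L}$.

*Proof:*

Apply Theorem 5.2 with λ = L/2, (L−1)/2, …, 1/2. Its hypothesis persists, since by (5.1)

$$\frac{n}{K(32LR)^{L-1}}\ge64L^2R\gamma.$$

With the stated probability, the trial either reports success or ends at a base with $m_0>0$. The latter is impossible. ∎

## 6. CARDINALITY PARITY ALGORITHM

It remains to provide the guides and the set D. We maintain a list of bases, and let D consist of the pairs that are seldom odd in them. Put Δ = 4Γ and N = KΔ.

**Step 0 (Start)**

Find a base, and let $C_1,\dots,C_N$ be copies of it.

**Step 1 (Relaxation)**

For each pair p, let c(p) be the number of indices j with $p\in H(C_j)$. Choose τ ∈ {Δ, …, 2Δ − 1} such that at most n/Δ = γ/4 pairs have c(p) = τ. Put

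$$D=\{p: c(p)\le\tau\}.$$

Let C be a guide with the most exposed pairs, and put a = a(C). Then (5.2) holds.

**Step 2 (Search)**

Run up to $\Gamma(7R)^L$ independent trials from C. If one produces an improving base B, go to Step 3. Otherwise go to Step 4.

**Step 3 (Replacement)**

Let X consist of the elements of B ⊕ C in pairs exposed in B and even in C. If |X| > γ/(6N), replace B by WALK(B, X, C) and repeat this step. Otherwise replace the one list entry C by B, and return to Step 1.

**Step 4 (Termination)**

Choose a guide containing the most pairs, and return the union of those pairs.

## 7. APPROXIMATION THEOREM

**Lemma 7.1**

Each replacement of a guide decreases $\Phi=\sum_pc(p)^2$ by at least γ.

*Proof:*

Let B replace C, and put g = a − a(B). The base B was obtained from C by proper calls, and one of the intermediate bases was improving. By (2.1), g ≥ γ, and B differs from C in at most g elements of E(D).

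Let σ ≤ γ/(6N) be the number of pairs exposed in B but not in C. The changes in Φ are as follows.

- Exactly g + σ pairs are exposed in C but not in B. Each has c(p) ≥ τ + 1, and so lowers Φ by at least 2τ + 1.
- At most g pairs of D become odd. Each raises Φ by at most 2τ − 1, except that at most γ/4 of them raise it by 2τ + 1.
- Each of the σ newly exposed pairs raises Φ by at most 3N.
- Pairs of D that become even only lower Φ.

The net change is at most −2g + γ/2 + 3Nσ ≤ −γ. ∎

Since 0 ≤ Φ ≤ nN², Step 1 is executed at most ΓN² + 1 times.

**Theorem 7.2**

With probability at least 2/3, the algorithm returns at least (1 − 2/L)ν − 2n/K pairs.

*Proof:*

Consider an execution of Step 1 at which every guide contains fewer pairs than this. Then

$$|H(C_j)|>h^*+4\nu/L+4n/K\qquad\text{for all }j.$$

The average of $|H(C_j)\cap D|$ is at most nτ/N < 2n/K. Since a is at least the average of $a(C_j)$,

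$$a-h^*>4\nu/L+2n/K.$$

By Lemma 3.1,

$$m_{L/2}(C)\ge\frac L2(a-h^*)-2\nu\ge n/K.$$

By Corollary 5.3, all the trials of Step 2 fail with probability at most $e^{-\Gamma}$. Summing over the executions of Step 1 bounds the probability of stopping too early by $(\Gamma N^2+1)e^{-\Gamma}$. This is less than 1/3, since N ≤ 4Γ² and $\Gamma\ge4^{16}$. ∎

## 8. COMPLEXITY OF THE PARITY ALGORITHM

*Proof of Theorem 1.1:*

Step 1 is executed $\Gamma^{O(1)}$ times. A trial uses O(LRΓ) greedy passes, and $(7R)^L\le\Gamma$ by (5.1). So Step 2 uses $\Gamma^{O(1)}$ passes. Each repetition of Step 3 decreases |B ⊕ C| by more than γ/(6N), so there are at most 12NΓ repetitions per replacement.

Altogether there are $\Gamma^{O(1)}=(KL)^{O(L)}$ passes. Forming the scanning orders, counting odd pairs and choosing guides take $n\Gamma^{O(1)}$ operations. Theorem 7.2 supplies the guarantee. ∎

*Proof of Corollary 1.2:*

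For (a), take K = L = ⌈4/ε⌉.

For (b), first find a maximal independent parity set with n tests, and let k be its number of pairs. Then k ≥ ν/2. Otherwise it could be extended by more than ν elements of an optimal set, and these would include a whole pair. Now take L = ⌈4/ε⌉ and K = ⌈4n/(εk)⌉. The error is at most εν, and KL = O(n/(ε²ν)). ∎

If $\nu=n^{1-o(1)}$, letting ε tend to zero slowly enough makes the bound in (b) equal to $n^{1+o(1)}$.

In a graphic matroid, a greedy pass takes O(nα(n)) time by union–find, where α is the inverse Ackermann function. For fixed ε and ν = Ω(n), graphic matroid parity is therefore approximated within 1 − ε in O(nα(n)) time.

We finish with lower bounds. The instances in the next theorem are direct sums of the examples of [2], [3].

**Theorem 8.1**

Suppose that s divides ν, that ν divides n, and that n ≥ 2ν. Consider a randomized algorithm making at most q calls, each a greedy pass or an independence test. Suppose that on every instance with these n and ν it finds more than (1 − 1/(2s))ν pairs with probability at least 2/3. Then

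$$q\ge\tfrac13(n/\nu)^s-1.$$

*Proof:*

Take the direct sum of ν/s blocks, each with b = sn/ν pairs. In each block, choose a *hidden* set of s pairs uniformly and independently. The bases of the block are its 2s-element sets that are not parity sets, together with the hidden set. This defines a matroid, because a (2s − 1)-element set lies in at most one parity set of size 2s. The optimum of the sum is ν.

Within a block, a call can depend on the hidden set only through one candidate. For a test, this is the part of the tested set in the block. For a pass, it is the set of the first 2s elements scanned in the block.

Fix the random choices of the algorithm and the hidden sets of the other blocks, and run the algorithm with no hidden set in this block. Its calls and its output name at most q + 1 candidates. If the hidden set is none of these, the actual run is the same and does not return it. So each hidden set is returned with probability at most $(q+1)/\binom bs$.

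The required output must contain more than half of the hidden sets. By Markov's inequality, $2/3\le2(q+1)/\binom bs$. Finally, $\binom bs\ge(n/\nu)^s$. ∎

When n/ν ≥ 1/ε and ν is known to within a constant factor, Theorem 1.1 reaches the factor 1 − ε with $(n/\nu)^{O(1/\varepsilon)}$ passes. Theorem 8.1 shows that this exponent is optimal up to a constant factor.

The linear number of independence tests is also necessary. Take n/2 groups of two pairs. In each group, make a randomly chosen pair consist of coloops and the other of loops, so that ν = n/2. With its random choices fixed, an algorithm making q tests has at most $2^q$ possible outputs. An output with at least ν/2 pairs is independent with probability at most $2^{-n/4}$. Even the factor 1/2 therefore requires q ≥ n/4 − 1.

Two questions remain. For additive error εn, the number of passes needed lies between $2^{\Omega(1/\varepsilon)}$ and $(1/\varepsilon)^{O(1/\varepsilon)}$, and we have not closed this gap. We also do not know whether Theorem 1.1 has a weighted analogue.
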